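\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\newcommand{\PA}{\text{PA}}
\newcommand{\AN}{\text{AN}}
\newcommand{\res}{\mathcal{E}}
\newcommand{\hvar}{\widehat{\text{var}}}
\newcommand{\tod}{\overset{\mathbb{D}}{\to}}

\begin{document}
\title{A short proof of the validity of ancestor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the main result of Schultheiss and B\"uhlmann on ancestor regression. It says that when a function of one variable in a linear structural equation model is regressed on all the variables, the non-ancestors have population coefficient zero and asymptotically standard normal z-statistics. We obtain the first claim from one scalar normal equation and the second from the sample normal equations. No solved form of the model, partial regression or lemma on nodewise residuals is needed. The argument also removes the fourth moment assumption on the covariates and allows arbitrary dependence among the ancestors.
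\end{abstract}

\section{Introduction}\label{intro}
We give a short and self-contained proof that ancestor regression controls the type I error. The method, due to \citet{sb2023}, regresses a nonlinear function $f(X_j)$ on all variables $X_1,\ldots,X_p$ of a linear structural equation model. It reads a significant coefficient of $X_k$, $k\neq j$, as evidence that $k$ is an ancestor of $j$. Our reason why non-ancestors get coefficient zero is the following.
\begin{description}
\item \hspace*{6mm}
List the variables in a causal order that starts with the ancestors of $j$ and $j$ itself, and look at the last variable with a nonzero coefficient. If it came after $X_j$, its noise term would enter the regression residual exactly once, with nothing to cancel it. But the residual is orthogonal to every noise term, because noise terms are linear combinations of the regressors.
\end{description}
The same orthogonality, applied to the sample, gives the null distribution of the z-statistic.

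Two earlier proofs of the population result are known to us, both in \citet{sb2023}. The first solves the model as $X=\omega\Psi$, factorizes the inverse covariance matrix, and tracks the zeros of $\omega^{-1}$. The second combines partial regression with a lemma of \citet{sby2024}, which describes the residual of one variable regressed on all the others. Their proof of the limit theorem builds on the second approach. It bounds three remainder terms involving $n\times n$ projection matrices and assumes fourth moments. The time series version in \citet{sub2025} also works with these residuals and with fourth moments.

Related ideas appear elsewhere. For a source node $j$, the residuals of the other variables regressed on $X_j$ are independent of $X_j$ \citep{shimizu2011}; corresponding moment identities are used by \citet{wang2020} and \citet[Lemma~3.4]{mesters2026}. \citet{shah2023} show that the $t$-test of conditional independence tolerates a misspecified response model if the tested covariate follows a linear model given all other covariates. That condition can fail for a non-ancestor with children. It does hold for the last variable in a causal order, and our argument uses the same mechanism there. Finally, our treatment of the sample equations is an instance of the standard device of Neyman orthogonality; see, e.g., \citet{chernozhukov2018}. What we add is a direct route from the normal equations to both results, and the weaker assumptions that come with it.

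We keep the notation of \citet{sb2023} where possible. A lower case letter stands for $n$ i.i.d.\ copies of the corresponding upper case variable, stacked as rows. A subscript, which may be a set, selects entries of a vector or columns of a data matrix. Limits are for $n\to\infty$ with the model fixed. The complete proofs are in Appendix \ref{app:proof}.

\section{Ancestor regression}
\subsection{Model and results}\label{model}
Consider a random vector $X\in\mathbb{R}^p$ generated along a directed acyclic graph by
\begin{equation}\label{eq:sem}
X_k \leftarrow \Psi_k+\sum_{l\in\PA(k)}\theta_{k,l}X_l, \qquad k=1,\ldots,p.
\end{equation}
The noise terms $\Psi_k$ are mutually independent with mean zero and variances $\sigma_k^2\in(0,\infty)$. The sets $\PA(k)$ and $\AN(k)$ contain the parents and the ancestors of $k$. The matrix $\Sigma=E(XX^\top)$ is invertible, since $\Psi$ is a linear function of $X$ with invertible covariance matrix.

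Fix a target $j$ and a measurable function $f$. Write $A=\AN(j)\cup\{j\}$, and let $B$ be the set of all other indices, the non-ancestors. The population least squares coefficient and residual are
\begin{equation*}
\beta=\Sigma^{-1}E\{Xf(X_j)\} \quad\text{and}\quad \res=f(X_j)-X^\top\beta .
\end{equation*}

\begin{theorem}[\citealp{sb2023}, Theorem 1]\label{theo:pop}
In model \eqref{eq:sem}, let $Xf(X_j)$ be integrable, so that $\beta$ exists. Then $\beta_k=0$ for all $k\in B$.
\end{theorem}

Our proof evaluates a single expectation. In algebraic terms, it is one step of back substitution in the triangular system that the first original proof inverts. The full inversion also yields a formula for the coefficients of the ancestors, but error control does not require one.

Given data $x\in\mathbb{R}^{n\times p}$, the test uses the usual least squares output
\begin{gather*}
\hat\beta=(x^\top x)^{-1}x^\top f(x_j),\qquad
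\hat\sigma^2=\frac{\Vert f(x_j)-x\hat\beta\Vert_2^2}{n-p},\\
\hvar(\hat\beta_k)=\hat\sigma^2\{(x^\top x)^{-1}\}_{k,k},\qquad
z_k=\hat\beta_k\big/\hvar(\hat\beta_k)^{1/2},
\end{gather*}
with $f$ acting on each entry of $x_j$.

\begin{theorem}\label{theo:clt}
In model \eqref{eq:sem}, let $E\{f(X_j)^2\}<\infty$ and put $\tau^2=E(\res^2)$. Then, almost surely,
\begin{equation}\label{eq:cons}
\hat\beta_k\to\beta_k \quad\text{and}\quad n\,\hvar(\hat\beta_k)\to\tau^2(\Sigma^{-1})_{k,k}, \qquad k=1,\ldots,p.
\end{equation}
Moreover,
\begin{equation}\label{eq:joint}
\sqrt{n}\,\hat\beta_B\tod\mathcal{N}\{0,\tau^2(\Sigma^{-1})_{B,B}\}.
\end{equation}
In particular, $z_k\tod\mathcal{N}(0,1)$ for all $k\in B$, unless $\tau=0$, in which case $z_k$ is undefined.
\end{theorem}

This contains Theorem 2 of \citet{sb2023}, which asserts consistency, $\hvar(\hat\beta_k)=\mathcal{O}_p(1/n)$ and the normal limit of $z_k$ under the further condition that $E(X_k^4)<\infty$ for all $k$.

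The saving comes from treating all non-ancestors at once. The original proof isolates one $k$ through the residual $Z_k$ of $X_k$ regressed on the other variables. It then uses a central limit theorem for every product $Z_kX_l$, $l\neq k$. For $l\in B$ the two factors can be dependent, and this is where fourth moments enter. In our identity \eqref{eq:key}, such products stay on the left-hand side, where the law of large numbers suffices. A single remainder term is left, and it involves only products of independent factors.

\subsection{Degenerate and more general setups}
We comment on two aspects of the assumptions.

\paragraph{Vanishing residual.}
If $\tau=0$, then $f(x_j)=x\beta$ almost surely, so $z_k=0/0$ for $k\in B$. This happens, for example, if $f(t)=t^3$ and $X_j$ takes only the values $\pm1$. The condition $\tau>0$ is thus implicit in the original statement about $z_k$, and making it explicit loses nothing.

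\paragraph{Arbitrary structure among the ancestors.}
The proofs use \eqref{eq:sem} only for $k\in B$. Both theorems therefore remain true if $X_A$ is any random vector that has a finite, invertible second moment matrix and is independent of $\Psi_B$. The mechanisms within $A$ may be nonlinear, cyclic or confounded.

\appendix
\section{Proofs}\label{app:proof}
\subsection{Additional notation}
Take any causal order and move the members of $A$ to the front, keeping the order within $A$ and within $B$. Parents still precede their children, because $A$ contains the parents of its members. Number the variables accordingly, so that $A=\{1,\ldots,j\}$ and $B=\{j+1,\ldots,p\}$. For $k\in B$, we read off from \eqref{eq:sem} that
\begin{enumerate}
\item[(a)] $\Psi_k$ is a linear combination of $X_1,\ldots,X_p$;
\item[(b)] $(\Psi_k,\ldots,\Psi_p)$ is independent of $(X_1,\ldots,X_{k-1})$.
\end{enumerate}

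\subsection{Previous work}
We use no result from the papers cited above. We need only the strong law of large numbers, the central limit theorem for i.i.d.\ vectors, Slutsky's theorem and Fubini's theorem. By the last of these, an integrable product of two independent factors has mean zero as soon as one factor has mean zero.

\subsection{Proof of Theorem \ref{theo:pop}}
Suppose that the claim fails, and let $k>j$ be the largest index with $\beta_k\neq0$. The definition of $\beta$ says that $E(X\res)=0$, so $E(\Psi_k\res)=0$ by (a). By the choice of $k$ and \eqref{eq:sem}, $\res+\beta_k\Psi_k$ is a function of $X_1,\ldots,X_{k-1}$, so it is independent of $\Psi_k$ by (b). Hence
\begin{equation*}
0=E\{\Psi_k(\res+\beta_k\Psi_k)\}=\beta_k\sigma_k^2,
\end{equation*}
a contradiction. \qed

\subsection{Proof of Theorem \ref{theo:clt}}
Let $\epsilon=f(x_j)-x\beta$. By the law of large numbers, $x^\top x/n\to\Sigma$, $x^\top\epsilon/n\to0$ and $\epsilon^\top\epsilon/n\to\tau^2$ almost surely. Thus, $x^\top x$ is eventually invertible, and
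\begin{equation*}
\hat\beta-\beta=(x^\top x)^{-1}x^\top\epsilon\to0,\qquad
\hat\sigma^2=\frac{\epsilon^\top\epsilon-\epsilon^\top x(\hat\beta-\beta)}{n-p}\to\tau^2 .
\end{equation*}
This gives \eqref{eq:cons}.

Next, we normalize the noise terms of the non-ancestors. By (b) and \eqref{eq:sem}, the matrix $M=E(\Psi_BX_B^\top)$ is triangular with diagonal entries $\sigma_k^2>0$. The vector $V=M^{-1}\Psi_B$ is centered and independent of $X_A$, and $E(VX_B^\top)$ is the identity matrix $I$. By (a), $V=LX$ for some matrix $L$. Then $L\Sigma=E(VX^\top)=(0\;\,I)$, so $L=(0\;\,I)\Sigma^{-1}$ and
\begin{equation}\label{eq:cov}
E(VV^\top)=L\Sigma L^\top=(\Sigma^{-1})_{B,B}.
\end{equation}

The sample residual $\epsilon-x(\hat\beta-\beta)$ is orthogonal to the columns of $x$, hence to those of $v=xL^\top$. As $\beta_B=0$ by Theorem \ref{theo:pop}, this reads
\begin{equation}\label{eq:key}
\frac{v^\top x_B}{n}\,\sqrt{n}\,\hat\beta_B=\frac{v^\top\epsilon}{\sqrt{n}}-\frac{v^\top x_A}{\sqrt{n}}\,(\hat\beta_A-\beta_A).
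\end{equation}
Again as $\beta_B=0$, the residual $\res$ is a function of $X_A$. So $V\res$ and $VX_A^\top$ are products of independent square integrable factors, with $V$ centered. They therefore have mean zero and finite second moments, and the central limit theorem gives
\begin{equation*}
\frac{v^\top\epsilon}{\sqrt{n}}\tod\mathcal{N}\{0,\tau^2E(VV^\top)\}
\quad\text{and}\quad
\frac{v^\top x_A}{\sqrt{n}}=\mathcal{O}_p(1).
\end{equation*}
Further, $\hat\beta_A-\beta_A\to0$, and $v^\top x_B/n\to I$ by the law of large numbers. Now \eqref{eq:joint} follows from \eqref{eq:cov}, \eqref{eq:key} and Slutsky's theorem. If $\tau>0$, then \eqref{eq:cons} and \eqref{eq:joint} yield $z_k\tod\mathcal{N}(0,1)$ for every $k\in B$. \qed

\end{document}
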